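# The Breakdown Point of Robust Model Selection Based on Small Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust model selection is often carried out by backward elimination. When the full model is too large to fit, one turns to searches that examine a few covariates at a time. We determine how much robustness this costs, for all such procedures at once. The setting is the large-sample limit of the linear model with independent standard normal covariates and normal errors, under gross-error contamination of whole observations. A selection rule has order $k$ if it depends only on the joint distributions of the response with $k$ covariates at a time. Suppose that $s$ covariates are active, that their coefficients have comparable size, and that the error scale is at most of that size. Then the best breakdown point for exact selection by a rule of order $k\le s$ is $1/\sqrt s+k/s$, up to constant factors. For coefficients of equal size and $k=o(s)$ it is asymptotic to $E(k^2+sZ^2)^{1/2}/(\sqrt{2\pi}\,s)$, with $Z$ standard normal. In contrast, suitably tuned backward elimination tolerates any fraction of outliers below $1/2$ once the error scale is small enough. We also show that outliers can make the response exactly independent of every $k$ active covariates. If the sum of the $k$ largest absolute correlations with the response is small, a fraction of outliers asymptotic to this sum suffices.

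*Key words:* Model selection, robustness, breakdown point, forward selection.

*MSC:* 62J05, 62F35

## 1 Introduction

A robust model selection procedure has two parts: a criterion that scores each model, and a search that decides which models are scored. Most of the literature concerns the criterion. Müller and Welsh (2005) combined a bounded loss with a bootstrap estimate of prediction error, and Salibian-Barrera and Van Aelst (2008) made this approach feasible for larger problems with the fast and robust bootstrap. The latter authors search by backward elimination and take the error scale from the full model. When there are more covariates than observations, they suggest the forward methods of Khan, Van Aelst and Zamar (2007a,b), which work from pairwise robust correlations.

This substitution is made for computational reasons, but it also changes what the procedure can see. In a small submodel, the omitted covariates act as noise, and outliers can hide in that noise. One might hope to expose them by combining many small submodels, since the same observations are contaminated in all of them. We therefore ask how many covariates must be examined jointly to withstand a given fraction of outliers.

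Earlier results concern particular procedures. With $s$ active covariates out of $p$, Chen, Caramanis and Mannor (2013) showed that screening by trimmed inner products recovers the true model with a fraction of outliers of order $1/(\sqrt s\log p)$. Their result holds in finite samples and for sub-Gaussian designs. Werner (2021) defined a breakdown point for variable selection as the contamination needed to remove every relevant variable. Thompson (2022) obtained the breakdown point of the objective value of trimmed best subset selection. Filtering methods tolerate a constant fraction of outliers (Liu, Shen, Li and Caramanis, 2020), but they work with linear combinations of many covariates. To our knowledge, no bound has been given for all procedures built on $k$ covariates at a time.

We give such bounds, and rules that attain them, for independent normal covariates and normal errors in the large-sample limit. When the coefficients have comparable size and the error scale is not of larger order, there are three conclusions.

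- Combining all submodels of size $o(\sqrt s)$ is asymptotically no better than screening by quadrant correlation. Even the leading constant is the same.
- Beyond size $\sqrt s$ the breakdown point grows like $k/s$. A fixed fraction of outliers therefore requires submodels whose size is proportional to $s$, however small the error scale is.
- A fraction of order $k/\sqrt s$, when this is small, can make the response independent of every $k$ active covariates. No loss function and no scale estimate can then guide a forward search.

Several of our tools come from complexity theory. The duality between equal marginals and bounded functions of low degree is that of Bogdanov, Ishai, Viola and Williamson (2016). For binary variables, the orders $k/s$ and $k/\sqrt s$ are familiar from polynomial bounds for approximate counting (Paturi, 1992; Nayak and Wu, 1999). Our optimal rule uses the unitary operator of Kothari and O'Donnell (2023). The regression problem needs in addition a sharp derivative bound for Gaussian conditional expectations, and a single contamination that works for all values of the response.

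Section 2 gives the definitions, and Section 3 reduces the problem to bounds on test functions. Section 4 determines the breakdown point, and Section 5 treats independence. Section 6 applies the results to common search strategies, and Section 7 concludes. The proofs of the theorems are in the Appendix.

## 2 Definitions

Let $P_\theta$, with $\theta=(\mu,\beta,\sigma)$ and $\sigma>0$, be the distribution of $(y,x)$ in the model
$$y=\mu+x^\top\beta+\sigma u,\qquad (x,u)\sim N(0,I_{p+1}).\tag{1}$$
The true model is $\alpha_0=\alpha_0(\theta)=\{j:\beta_j\ne0\}$. At the parameter under study, it has size $s\ge1$. Put $b=\min_{j\in\alpha_0}|\beta_j|$. Let
$$r=\beta/(\|\beta\|_2^2+\sigma^2)^{1/2}$$
be the vector of correlations with $y$. We write $r_{\min}=\min_{j\in\alpha_0}|r_j|$, and $\lambda_k$ for the sum of the $k$ largest $|r_j|$. Throughout, $1\le k\le p$ and $Z\sim N(0,1)$.

The data follow a distribution in the neighborhood
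$$\mathcal N_\varepsilon(\theta)=\{(1-\varepsilon)P_\theta+\varepsilon H:\ H\text{ a distribution on }\mathbb R^{p+1}\}.$$
For signed measures, write $Q\equiv_k\tilde Q$ if their marginals on $(y,x_\alpha)$ agree whenever $|\alpha|\le k$. We use the same notation for measures on $x$ alone.

A *selection rule* maps each distribution $Q$ to a set $\hat\alpha(Q)\subseteq\{1,\dots,p\}$. It has *order $k$* if $Q\equiv_k\tilde Q$ implies $\hat\alpha(Q)=\hat\alpha(\tilde Q)$. Such a rule may fit every submodel of size at most $k$, by any method, and combine the results in any way. As usual in breakdown theory, a sample procedure is studied through the rule to which it converges.

A rule is *$\varepsilon$-safe* if it never selects an inactive covariate. That is, $\hat\alpha(Q)\subseteq\alpha_0(\tilde\theta)$ for all $\tilde\theta$ and all $Q\in\mathcal N_\varepsilon(\tilde\theta)$. The *breakdown point for exact selection* is
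$$\varepsilon_k^*(\theta)=\sup\{\varepsilon:\text{ some $\varepsilon$-safe rule of order $k$ returns $\alpha_0$ on all of }\mathcal N_\varepsilon(\theta)\}.\tag{2}$$
It is nondecreasing in $k$ and at most $1/2$. The definition is in the spirit of the breakdown functions for tests of He, Simpson and Portnoy (1990).

Finally, for a loss $\rho\ge 0$ and a scale functional $\sigma(Q)>0$, let
$$L_Q(\alpha)=\inf_{\mu,\beta_\alpha}E_Q\,\rho\!\left(\frac{y-\mu-x_\alpha^\top\beta_\alpha}{\sigma(Q)}\right).\tag{3}$$
With a bounded loss and the S-scale of the full model, this is the population loss underlying the criteria of Salibian-Barrera and Van Aelst (2008).

## 3 Rules of order $k$

Let $\mathcal F_k$ be the class of real functions
$$f=\sum_{|\alpha|\le k}f_\alpha(y,x_\alpha),\qquad |f|\le1,$$
where each $f_\alpha$ is bounded and Borel. Only the sum is required to be bounded by one. Put $\|\nu\|_k=\sup_{f\in\mathcal F_k}\int f\,d\nu$. Consider the rule
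$$\hat\alpha(Q)=\Big\{j:\ \sup_g E_Q[\operatorname{sign}(x_j)\,g(y,x_{-j})]>\varepsilon\Big\},\tag{4}$$
where $g$ ranges over the class $\mathcal F_{k-1}$ in the variables $(y,x_{-j})$. This rule has order $k$. It is $\varepsilon$-safe, because the expectation vanishes under every model (1) with $\beta_j=0$.

**Lemma 1** *Let $\Delta>0$.*

*(a) If $\tilde\beta_j=0$ for some $j\in\alpha_0$ and $\|P_\theta-P_{\tilde\theta}\|_k\le2\Delta$, then $\varepsilon_k^*\le\Delta/(1+\Delta)$.*

*(b) Suppose that for each $j\in\alpha_0$ some $g$ in (4) has $E_\theta[\operatorname{sign}(x_j)g]\ge2\Delta$. Then (4) returns $\alpha_0$ on $\mathcal N_\varepsilon(\theta)$ for every $\varepsilon<\Delta/(1+\Delta)$.*

*Proof.* (a) Consider the continuous functions on $[-\infty,\infty]^{p+1}$ that are sums of continuous functions of $(y,x_\alpha)$, $|\alpha|\le k$. On this subspace, integration against $P_\theta-P_{\tilde\theta}$ has norm at most $2\Delta$. The Hahn–Banach and Riesz theorems give a signed measure $\nu\equiv_kP_\theta-P_{\tilde\theta}$ of total variation at most $2\Delta$. Replacing infinite coordinates by zero moves $\nu$ to $\mathbb R^{p+1}$ without changing these marginals.

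The parts $\nu^+$ and $\nu^-$ have equal mass, at most $\Delta$, and $P_\theta+\nu^-\equiv_kP_{\tilde\theta}+\nu^+$. After normalization, these measures lie in the two neighborhoods of size $\Delta/(1+\Delta)$. A safe rule must omit $j$ at both.

(b) Under contamination the expectation is at least $2\Delta(1-\varepsilon)-\varepsilon>\varepsilon$. ∎

**Remark 1** The upper bounds below each use a single competitor $\tilde\theta$, whose true model has one covariate fewer. They therefore apply to any rule that is required to be correct near both $\theta$ and $\tilde\theta$, whether or not it is safe elsewhere.

**Remark 2** Rule (4) has a consistent sample version for fixed $p$. Take a countable subset of the functions $g$ that is dense in $L^1$ of the standard normal law. With $n$ observations, use its first $n$ members, sample means, and the threshold $\varepsilon+2\sqrt{\log n/n}$. By Hoeffding's inequality, safety and Lemma 1(b) then hold with probability tending to one. We make no claim of computational efficiency.

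## 4 Breakdown point

The first result allows arbitrary coefficients and error scale.

**Theorem 1** *In model (1), for every $k$,*
$$\frac{\varepsilon_k^*}{1-\varepsilon_k^*}\ge\frac{\arcsin r_{\min}}{\pi}.$$
*This bound is attained by screening with quadrant correlations. If $\lambda_k\le1/4$, then for an absolute constant $C$,*
$$\frac{\varepsilon_k^*}{1-\varepsilon_k^*}\le r_{\min}\Big(\frac1\pi+C\lambda_k\Big).$$

The minimax bias property of the quadrant correlation for two variables is classical (Huber, 1981). Theorem 1 shows that additional covariates give no first-order improvement as long as $\lambda_k\to0$. The next theorem describes what happens for larger $k$.

**Theorem 2** *Consider model (1). Fix $\Lambda\ge1$ and assume that*

*(A1) $|\beta_j|\le\Lambda b$ for all $j$; and*

*(A2) $\sigma\le\Lambda b$.*

*(a) There are constants $c,C>0$, depending only on $\Lambda$, such that for all $s$ and $k$*
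$$c\min\Big\{1,\frac1{\sqrt s}+\frac ks\Big\}\le\varepsilon_k^*\le C\Big(\frac1{\sqrt s}+\frac ks\Big).$$

*(b) Let $s\to\infty$ and $k/s\to0$, and put*
$$\Theta_k=\frac b{\sqrt{2\pi}}\,E\Big(\frac{Z^2}{\|\beta\|_2^2}+\frac{k^2}{\|\beta\|_1^2}\Big)^{1/2}.$$
*Then*
$$(1-o(1))\,\Theta_k\le\varepsilon_k^*\le(1+o(1))\,\Theta_k+\frac b\pi\Big(\frac s{\|\beta\|_1^2}-\frac1{\|\beta\|_2^2}\Big)^{1/2}.\tag{5}$$
*In particular, if the nonzero coefficients have equal absolute value, then*
$$\varepsilon_k^*\sim\frac{E\sqrt{k^2+sZ^2}}{\sqrt{2\pi}\,s}.\tag{6}$$

**Remark 3** Under the assumptions of part (b), $\varepsilon_k^*\sim\Theta_k$ also holds for unequal coefficients in both extreme regimes. If $k/\sqrt s\to0$, Theorem 1 gives $\varepsilon_k^*\sim b/(\pi\|\beta\|_2)$. If $k/\sqrt s\to\infty$, then (5) gives $\varepsilon_k^*\sim bk/(\sqrt{2\pi}\,\|\beta\|_1)$.

**Remark 4** For $k\gg\sqrt s$ the gain comes entirely from combining submodels. A single submodel of size $o(s)$ has residual variance $(1-o(1))\|\beta\|_2^2$. Deleting the smallest coefficient therefore moves its marginal by at most $(1+o(1))\,b/(\pi\|\beta\|_2)$ in total variation distance. Each marginal can be disguised by that fraction of outliers, but the disguises cannot all come from one joint distribution.

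## 5 Masking

The previous section concerns the loss of one covariate. We now ask when all of them can be hidden. Let $\varepsilon_k^0(\theta)$ be the infimum of the $\varepsilon$ for which some $Q\in\mathcal N_\varepsilon(\theta)$ satisfies
$$y\text{ is independent of }x_\alpha\quad\text{whenever }|\alpha\cap\alpha_0|\le k.\tag{7}$$
The model $\alpha$ may contain any number of inactive covariates.

**Theorem 3** *Consider model (1).*

*(a) If $\lambda_k\le1/4$, then $\varepsilon_k^0\le\lambda_k+C\lambda_k^{4/3}$, where $C$ is an absolute constant.*

*(b) Assume (A1) and (A2), and let $s\to\infty$, $k/\log^2s\to\infty$ and $k/s\to0$. Then*
$$\frac{\varepsilon_k^0}{1-\varepsilon_k^0}\ge(1-o(1))\Big\{1-\exp\Big(-\frac{k^2\|\beta\|_2^2}{\|\beta\|_1^2}\Big)\Big\}^{1/2}.$$

Under (A2), for coefficients of equal size, the two parts give
$$\varepsilon_k^0\sim k/\sqrt s\qquad\text{when }\log^2s\ll k\ll\sqrt s.$$
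If instead $k/\sqrt s\to\infty$, then $\liminf\varepsilon_k^0\ge1/2$. Thus, under a fixed fraction of outliers, submodels of size about $\sqrt s$ are enough to show that the response depends on the covariates. By Theorem 2, identifying the true model takes submodels of size about $s$.

## 6 Examples

### 6.1 Example – Pairwise correlations and small subsets

Assume (A2) and coefficients of equal size. The sequencing steps of Khan, Van Aelst and Zamar (2007a,b) use robust correlations of pairs of variables. They have order 2, however many steps are taken. By Theorem 1, no choice of bivariate estimator, and no stopping rule of the same order, gives a breakdown point above $(1+o(1))/(\pi\sqrt s)$.

The same bound holds if all subsets of size $o(\sqrt s)$ are fitted. By (6), tolerating a fraction $\varepsilon$ with $s^{-1/2}\ll\varepsilon\ll1$ requires subsets of size at least $(1-o(1))\sqrt{2\pi}\,\varepsilon s$.

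### 6.2 Example – Forward search

A criterion that takes its scale from the full model need not have small order, but Theorem 3 still applies to it. If $Q$ satisfies (7), conditioning on $x_\alpha$ in (3) gives
$$L_Q(\alpha)=L_Q(\emptyset)\quad\text{whenever }|\alpha\cap\alpha_0|\le k.$$
This holds for every loss and every scale. Consider a search that starts from the intercept, adds at most $k$ covariates at a time, and requires a strict improvement in $L_Q$. It never leaves the intercept model.

### 6.3 Example – Backward elimination

For comparison, let $\rho_c(t)=1-(1-t^2/c^2)_+^3$ be the biweight loss. Let $\sigma(Q)$ be the S-scale of the full model, with a fixed biweight loss $\rho_0$ and breakdown point $1/2$. The following is a direct consequence of the standard bias bounds for this scale (Martin, Yohai and Zamar, 1989).

**Proposition 1** *For each $\varepsilon<1/2$ there are constants $c$ and $B$, independent of $p$ and $\theta$, such that the following holds for $\rho=\rho_c$ and all $Q\in\mathcal N_\varepsilon(\theta)$. If $\alpha\supseteq\alpha_0$, then $L_Q(\alpha)<1/2$. If $\alpha\not\supseteq\alpha_0$ and $b\ge B\sigma$, then $L_Q(\alpha)>1/2$.*

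*Proof.* Under $P_\theta$, the residual of any linear fit is normal with variance at least $\sigma^2$. The variance is at least $b^2$ if an active covariate is omitted. The expected loss of a normal variable increases with its variance and with the absolute value of its mean. Hence $c_1\sigma\le\sigma(Q)\le c_2\sigma$, where
$$(1-\varepsilon)E\rho_0(Z/c_1)=\tfrac12=(1-\varepsilon)E\rho_0(Z/c_2)+\varepsilon.$$
Choose $c$ with $\varepsilon+(1-\varepsilon)E\rho_c(Z/c_1)<1/2$, and then $B$ with $(1-\varepsilon)E\rho_c(BZ/c_2)>1/2$. ∎

When $b\ge B\sigma$, backward elimination thus passes through $\alpha_0$, which is the last model on its path with $L_Q<1/2$. Its first step already gives an $\varepsilon$-safe rule: keep $j$ if deleting it from the full model raises $L_Q$ above $1/2$. Consequently $\varepsilon_p^*\to1/2$ as $\sigma/b\to0$, uniformly in $p$ and $s$.

## 7 Conclusions

In model (1), under (A1) and (A2), the size of the submodels that a procedure examines limits its breakdown point, whatever criterion it uses. Starting from the full model therefore has a statistical benefit that a better loss, bootstrap or correlation estimator cannot replace.

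Our results are for independent normal covariates and allow outliers in the covariates as well as in the response. We have not treated finite samples with $p>n$. We have also not determined the exact constant when $k$ is proportional to $s$, or when the coefficients are unequal and $k$ is proportional to $\sqrt s$.

## 8 Appendix

Write $\gamma$ for the standard normal law and $\|\nu\|$ for total variation. Changes of location, scale and sign allow us to take $\mu=0$ and $\beta_j\ge0$. We use two classical inequalities (Boas, 1954, Chapters 6 and 11). If $F$ is a finite sum of exponentials $e^{itz}$ with $|t|\le\lambda$, and $F$ is real and bounded by 1 on the real line, then
$$|F(i)|\le e^{\lambda},\qquad F'(0)^2+\lambda^2F(0)^2\le\lambda^2.\tag{8}$$

### 8.1 Representing the marginals

In this subsection $\operatorname{var}(y)=1$ and $\lambda=\lambda_k$.

For each complex $\zeta$ with $|\zeta|\le1$ there is a probability measure $J_\zeta$ on $\mathbb R$ with
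$$\int e^{itz}J_\zeta(dz)=1-(1-\operatorname{Re}\zeta)\frac{|t|}\lambda+i\,\operatorname{Im}\zeta\,\frac t\lambda,\qquad|t|\le\lambda.\tag{9}$$
For $\zeta=e^{i\varphi}\neq1$, put mass $4\sin^2(\varphi/2)/(\varphi+2\pi l)^2$ at $(\varphi+2\pi l)/\lambda$, $l\in\mathbb Z$. These masses are the Fourier coefficients of $v\mapsto e^{-i\varphi v}\{1-(1-\zeta)v\}$ on $[0,1]$, which proves (9). Take $J_1=\delta_0$. For $|\zeta|<1$, mix the measures at the two ends of a diameter through $\zeta$.

Define probability measures on $x$ by
$$\gamma_z(dx)=\prod_j\{\cos(r_jz/2)+x_j\sin(r_jz/2)\}^2\,\gamma(dx),\qquad\Pi_\zeta=\int\gamma_z\,J_\zeta(dz).$$
A marginal of $\gamma_z$ on at most $k$ coordinates is an exponential sum in $z$ with frequencies in $[-\lambda,\lambda]$. At $z=0$ we have $\gamma_z=\gamma$, with derivative $(r^\top x)\gamma$. So (9) gives, with $N=\Pi_0-\gamma$,
$$\Pi_\zeta\equiv_k\gamma+(1-\operatorname{Re}\zeta)N+\frac{\operatorname{Im}\zeta}{\lambda}(r^\top x)\gamma.\tag{10}$$
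In particular, $\nu_1=\frac\lambda2(\Pi_i-\Pi_{-i})$ satisfies $\nu_1\equiv_k(r^\top x)\gamma$ and $\|\nu_1\|\le\lambda$.

Two measures on $x$ are $\equiv_k$ exactly when their Fourier transforms agree at all $\xi$ with at most $k$ nonzero entries. Suppose that $\eta_1,\dots,\eta_l$ have transforms $i(w_j^\top\xi)e^{-|\xi|^2/2}$ at such $\xi$. Rescale each by $x\mapsto x/\sqrt l$, convolve them, and multiply by $l^{l/2}$. The result has, at such $\xi$,
$$\text{transform }\ e^{-|\xi|^2/2}\prod_j(iw_j^\top\xi),\qquad\text{and total variation at most }\ l^{l/2}\prod_j\|\eta_j\|.\tag{11}$$

Given $y$, the law of $x$ is $P_y=N(yr,I-rr^\top)$. Its transform is
$$e^{-|\xi|^2/2}\sum_{l\ge0}\frac{He_l(y)}{l!}(ir^\top\xi)^l,\tag{12}$$
where the Hermite polynomials satisfy $E\,He_l(y)^2=l!$. We shall also use $l^{l/2}/\sqrt{l!}\le e^{l/2}$.

**Proof of Theorem 1** For the lower bound, take $g=\operatorname{sign}(y)$ in Lemma 1(b). Then $E[\operatorname{sign}(x_j)g]=(2/\pi)\arcsin r_j$.

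For the upper bound, choose $j$ with $r_j=r_{\min}$. Let $\tilde r$ be $r$ with this entry set to zero, and let $\tilde\theta$ have correlations $\tilde r$ and $\operatorname{var}(y)=1$. Subtract the expansions (12) for $r$ and $\tilde r$.

The term $l=1$ is the measure $y\,r_jx_j\gamma$, whose total variation averaged over $y$ is $2r_j/\pi$. For $l\ge2$, the difference $(r^\top\xi)^l-(\tilde r^\top\xi)^l$ is a sum of $l$ products. Each has one factor $r_j\xi_j$ and $l-1$ factors equal to $r^\top\xi$ or $\tilde r^\top\xi$. By (11),
$$\|P_\theta-P_{\tilde\theta}\|_k\le\frac{2r_j}\pi+r_j\sum_{l\ge2}l\,e^{l/2}\lambda^{l-1}\le2r_j\Big(\frac1\pi+C\lambda\Big).$$
Lemma 1(a) completes the proof. ∎

**Proof of Theorem 3(a)** It suffices to work with the active covariates, since the others can be appended as independent standard normals. By (11) and (12),
$$P_y\equiv_k\gamma+y(r^\top x)\gamma+R_y,\qquad R_y=\sum_{l\ge2}\frac{He_l(y)}{l!}\nu_l,\qquad\|\nu_l\|\le l^{l/2}\lambda^l.$$
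Put
$$M=\sum_{l\ge2}2^{1-l}\frac{|\nu_l|}{\|\nu_l\|},\qquad w(y)=\sum_{l\ge2}2^{l-1}\frac{|He_l(y)|}{l!}\|\nu_l\|.$$
Then $M$ is a probability measure and $|R_y|\le w(y)M$. Also $(Ew^2)^{1/2}\le C\lambda^2$, because $2\sqrt e\,\lambda\le\sqrt e/2<1$.

Let $\eta=\lambda^{4/3}$, and define functions of $y$ by
$$a=\frac{\lambda(1+y^2)}{2-\lambda}+\frac{w^2}{\eta^2},\qquad c=1+a,\qquad\zeta=1-\frac{\lambda(c+iy)}a.$$
We have $\lambda(c^2+y^2)\le c\{\lambda a+\lambda(1+y^2)\}\le2ca$, which is equivalent to $|\zeta|\le1$. Since $c\eta\ge w$, the measure
$$H_y=a\,\Pi_\zeta+c\,\eta M-R_y$$
is nonnegative. By (10),
$$P_y+H_y\equiv_kc(y)\,(\gamma+\lambda N+\eta M).$$
The measure in parentheses does not depend on $y$. Integrate $P_y+H_y$ against the standard normal law of $y$ and normalize. The resulting $Q$ satisfies (7).

The mass before normalization is $(1+\eta)Ec=1+\lambda+O(\lambda^{4/3})$. Hence $Q\in\mathcal N_\varepsilon(\theta)$ with $\varepsilon\le\lambda+C\lambda^{4/3}$. ∎

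### 8.2 Two lemmas

In this subsection $x\sim\gamma$ on $\mathbb R^d$ and $1\le\beta_j\le\Lambda$. Put
$$T=\beta^\top x,\quad B_1=\|\beta\|_1,\quad B_2=\|\beta\|_2,\quad\omega=\frac{k+\sqrt d}d,\quad h=\frac\beta{B_2^2}-\frac{\mathbf 1}{B_1}.$$
Then $h^\top\beta=0$ and $\|h\|_2^2=d/B_1^2-1/B_2^2$. Constants may depend on $\Lambda$.

**Lemma 2** *Let $f\in\mathcal F_k$ be a function of $x$ only, and let $g(\tau)=E[f\mid T=\tau]$. If $\omega$ is small enough, then $g$ is smooth, and for all real $a$ and $\tau$,*
$$|g'(\tau)+ag(\tau)|\le\Big(a^2+\frac{k^2}{B_1^2}\Big)^{1/2}+\sqrt{\frac2\pi}\,\|h\|_2+C\sqrt\omega\,(\omega+|a|).$$

*Proof.* We use the version $g(\tau)=Ef(W+\tau\beta/B_2^2)$, where $W=x-T\beta/B_2^2$. It is continuous, because marginals of $W$ of dimension below $d$ are nondegenerate. The class $\mathcal F_k$ is invariant under translation, so bounds proved at $\tau=0$ hold at every $\tau$.

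*Step 1: $|g'|\le C\omega$ and $|g''|\le C\omega^2$.* Fix $t\ne0$ and define $a_j>0$ by $\cosh2a_j=e^{t^2\beta_j^2/2}$. Then $2a_j\le\Lambda|t|+\Lambda^2t^2/2$. Separating real and imaginary parts gives
$$e^{t^2\beta_j^2/4}\,e^{it\beta_jx_j/2}=U_j(x_j)\cosh a_j+iV_j(x_j)\sinh a_j,$$
with $U_j$ and $V_j$ real and orthonormal in $L^2(\gamma)$. Let
$$F(z)=E\Big[f\prod_j(U_j\cos a_jz+V_j\sin a_jz)^2\Big].$$
For real $z$ each factor is a probability density. So $|F|\le1$ on the real line, and the frequencies of $F$ are at most $2k\max_ja_j$. Moreover $F(i)=e^{t^2B_2^2/2}E[fe^{itT}]$. If $k\Lambda^2\le d/2$, the first inequality in (8) yields
$$|E[fe^{itT}]|\le e^{-dt^2/8}\qquad\text{for }|t|\ge8\Lambda\omega.$$

The function $G(\tau)=g(\tau)e^{-\tau^2/(2B_2^2)}$ is bounded by 1 and has Fourier transform $\sqrt{2\pi}B_2E[fe^{itT}]$. It is therefore smooth. Take a Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-8\Lambda,8\Lambda]$. The convolution of $G$ with $\omega\psi(\omega\,\cdot)$ has $l$th derivative at most $C\omega^l$ for $l=1,2$. By Fourier inversion, the remainder has $l$th derivative at most
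$$CB_2\int|t|^le^{-dt^2/8}\,dt\le Cd^{-l/2}\le C\omega^l.$$
Since $g'(0)=G'(0)$ and $g''(0)=G''(0)+g(0)/B_2^2$, the claim follows.

*Step 2: smoothing.* Inner products and norms are now those of $L^2(\gamma)$. Let $\Psi=e^{-\omega T^2/2}$, so that $\|\Psi\|^2=(1+2\omega B_2^2)^{-1/2}$. Under the probability measure $\Psi^2\gamma/\|\Psi\|^2$, the law of $W$ is unchanged, and $T$ is an independent $N(0,v^2)$ variable with $v^2\le1/\omega$. Put $\tilde g(\tau)=Eg(\tau+vZ)$. Step 1 gives
$$|\tilde g-g|\le C\omega^{1/2},\qquad|\tilde g'-g'|\le C\omega^{3/2}.\tag{13}$$

Let $\mathcal S_j=x_j/2-\partial_j$. Differentiating the translated density, and using $\beta/B_2^2=\mathbf 1/B_1+h$, we obtain
$$\tilde g(0)=\frac{\langle\Psi,f\Psi\rangle}{\|\Psi\|^2},\qquad
\tilde g'(0)=\frac{2\langle\sum_j\mathcal S_j\Psi,f\Psi\rangle}{B_1\|\Psi\|^2}+\frac{E[(h^\top x)f\Psi^2]}{\|\Psi\|^2}.\tag{14}$$
As $h^\top x$ is independent of $T$, the last term is at most $\sqrt{2/\pi}\,\|h\|_2$ in absolute value.

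*Step 3: replacing translation by rotation.* For functions of one variable, define
$$\mathcal R\varphi=\tfrac12\{xE\varphi-E[x\varphi]\}.$$
The operator $e^{z\mathcal R}$ rotates the plane spanned by $1$ and $x$ through the angle $z/2$, and fixes its orthogonal complement. Let $\mathcal R_j$ act on coordinate $j$, and put $O_z=\exp(z\sum_j\mathcal R_j)$. The function
$$F(z)=\langle O_z\Psi,fO_z\Psi\rangle/\|\Psi\|^2$$
is real and bounded by 1. In each term $f_\alpha$, the rotations of coordinates outside $\alpha$ cancel. So $F$ is an exponential sum with frequencies in $[-k,k]$. The second inequality in (8) gives
$$|F'(0)/B_1+aF(0)|\le(a^2+k^2/B_1^2)^{1/2}.$$
Here $F(0)=\tilde g(0)$ and $F'(0)=2\langle\sum_j\mathcal R_j\Psi,f\Psi\rangle/\|\Psi\|^2$. In view of (13), (14) and $B_1\ge d$, it remains to prove
$$\Big\|\sum_j(\mathcal S_j-\mathcal R_j)\Psi\Big\|\le Cd\,\omega^{3/2}\|\Psi\|.\tag{15}$$

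For $e_t(x)=e^{itx}$ we have $\mathcal Se_t=(x/2-it)e_t$ and $\mathcal Re_t=\frac12e^{-t^2/2}(x-it)$. Direct integration gives
$$\|(\mathcal S-\mathcal R)e_t\|^2=\tfrac14+t^2-\tfrac14(1+3t^2)e^{-t^2}\le\tfrac54t^2,$$
$$|\langle e_{t'},(\mathcal S-\mathcal R)e_t\rangle|=\tfrac12|t+t'|\,\big|e^{-(t-t')^2/2}-e^{-(t^2+t'^2)/2}\big|\le\tfrac12|t+t'|\,|tt'|.$$

Now $\Psi$ is the average of $\prod_je_{t\beta_j}(x_j)$ over $t\sim N(0,\omega)$. Expand the square of the left side of (15) into its $d$ diagonal and $d(d-1)$ off-diagonal terms. With $t,t'$ independent $N(0,\omega)$, it is at most
$$C\,E\Big[e^{-(d-2)(t-t')^2/2}\big\{d\,|tt'|+d^2(t+t')^2t^2t'^2\big\}\Big].$$
The exponential weight has expectation $\{1+2(d-2)\omega\}^{-1/2}\le C\|\Psi\|^2$. After reweighting by it, $t$ and $t'$ are centered normal with variances at most $\omega$. The bound is therefore $C\|\Psi\|^2(d\omega+d^2\omega^3)$. Since $\omega^2\ge1/d$, this proves (15). ∎

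**Lemma 3** *For $d$ large enough and any integer $\ell\ge0$, there is a complex function $\Phi(x)$ with $|\Phi|\le1$ that is a sum of bounded functions of at most $\ell+5\log^2d$ coordinates each, and satisfies*
$$E|\Phi-e^{i\ell T/B_1}|\le C\Big(\frac{\log d}{\sqrt d}+\frac\ell d\Big).$$

*Proof.* Write $\operatorname{ave}$ for the average over $j$ with weights $\beta_j/B_1$, and give $\mathbb C^d$ the corresponding inner product. Put $\bar x=\operatorname{ave}(x_j)=T/B_1$. Following Kothari and O'Donnell (2023), consider the unitary operators
$$Rw=2\operatorname{ave}(w_j)\mathbf 1-w,\qquad D=\operatorname{diag}\Big(\frac{1+ix_j}{1-ix_j}\Big).$$
Let $M=2\sqrt{\log d}$, $L=\lceil(1+M^2)\log d\rceil$ and $v_j=1-ix_j1\{|x_j|\le M\}$. Then $1\le\|v\|^2\le1+M^2$. Define
$$\Phi=\frac{\langle v,(RD)^\ell v\rangle}{\|v\|^2}\Big\{1-\Big(1-\frac{\|v\|^2}{1+M^2}\Big)^L\Big\},$$
with the inner product linear in its second argument.

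The factor in braces lies in $[1-1/d,1]$, so $|\Phi|\le1$. After division by $\|v\|^2$, that factor is a polynomial of degree $L-1$ in $\|v\|^2$. Each term of $\Phi$ thus involves at most $\ell+L+1\le\ell+5\log^2d$ coordinates.

Except on an event of probability $O(1/d)$, we have
$$\max_j|x_j|\le M,\qquad|\bar x|\le\Lambda M/\sqrt d,\qquad\operatorname{ave}(x_j^2)\ge1/2.$$
Assume these bounds. For large $d$, $|mx_j|\le1/4$ whenever $|m|\le|\bar x|$. The function
$$\operatorname{ave}\frac{x_j-m}{1+mx_j}=\bar x-m\operatorname{ave}\frac{1+x_j^2}{1+mx_j}$$
therefore has a zero $m$ between $0$ and $\bar x$. At this zero,
$$|2\arctan m-\bar x|\le|\bar x|\,|\operatorname{ave}(x_j^2)-1|+2\bar x^2\operatorname{ave}(|x_j|+|x_j|^3)+|\bar x|^3.$$
The right side has expectation $O(1/d)$.

Put $w_j=v_j/(1+mx_j)$ and $\zeta=e^{2i\arctan m}$. Then
$$(Dw+\zeta w)_j=\frac2{1-im},\qquad(Dw-\zeta w)_j=\frac{2i}{1-im}\cdot\frac{x_j-m}{1+mx_j}.$$
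The operator $R$ fixes the first vector and changes the sign of the second. Hence $RDw=\zeta w$. Since $\|w-v\|\le CM^2d^{-1/2}\|v\|$, unitarity gives $|\Phi-\zeta^\ell|\le C\log d/\sqrt d$. Finally, $|\zeta^\ell-e^{i\ell\bar x}|\le\ell\,|2\arctan m-\bar x|$. ∎

### 8.3 The remaining proofs

From now on $b=1$.

**Proof of Theorem 2** Single out one active covariate $x_j$. Use the notation of Section 8.2 for the other $d=s-1$ active covariates, so that $y=T+\beta_jx_j+\sigma u$. In part (b), $\omega\to0$ and $\Theta_k$ is of order $\omega$. Replacing $(d,B_1,B_2)$ by $(s,\|\beta\|_1,\|\beta\|_2)$ changes the bounds below by $o(\omega)$.

*Upper bound in (5).* Choose $j$ with $\beta_j=1$, and obtain $\tilde\theta$ by setting $\beta_j=0$. Given $f\in\mathcal F_k$, let $\bar f(y,x)$ be the average of $f(y+\sigma u,x)$ over $u$ and over the inactive covariates. Then $\bar f\in\mathcal F_k$, and
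$$\int f\,d(P_\theta-P_{\tilde\theta})=E[\bar f(T+x_j,x)-\bar f(T,x)].$$

For fixed $(y,x_j)$, let $g_{y,x_j}$ be the function of Lemma 2 for $\bar f$, viewed as a function of the other $d$ covariates. Put $G_{y,x_j}=g_{y,x_j}\phi_T$, where $\phi_T$ is the density of $T$. A change of variables turns the last display into
$$E\int\{G_{y,x_j}(y-x_j)-G_{y,x_j}(y)\}\,dy.$$
Lemma 2 with $a=-\tau/B_2^2$ gives $|G'_{y,x_j}(\tau)|\le\Gamma(\tau)$, where $\Gamma$ does not depend on $(y,x_j)$ or $f$, and
$$\int\Gamma=E\Big(\frac{Z^2}{B_2^2}+\frac{k^2}{B_1^2}\Big)^{1/2}+\sqrt{\frac2\pi}\,\|h\|_2+O(\omega^{3/2}).$$
Hence $\|P_\theta-P_{\tilde\theta}\|_k\le E|x_j|\int\Gamma=\sqrt{2/\pi}\int\Gamma$. Lemma 1(a) gives the upper bound.

*Lower bound in (5).* Now $j\in\alpha_0$ is arbitrary. Let $\ell=k-1-\lceil5\log^2d\rceil$ and take $\Phi$ from Lemma 3. If this integer is not positive, take $\ell=0$ and $\Phi=1$. In both cases $(k-\ell)/B_1=o(\omega)$.

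Fix $\delta>0$, and put
$$\kappa=\frac{\ell B_2}{B_1},\qquad q(z)=\frac{\kappa+iz}{(\kappa^2+z^2+\delta^2)^{1/2}},\qquad A(y)=e^{i\ell y/B_1}q(y/B_2).$$
The first two derivatives of $q$ are bounded uniformly in $\kappa$. So $|A|\le1$, $|A'|\le C_\delta\omega$ and $|A''|\le C_\delta\omega^2$.

The function $g=\operatorname{Im}\{A(y)\bar\Phi\}$ is admissible in (4). A Taylor expansion in $x_j$, together with (A2) and Lemma 3, gives
$$E[\operatorname{sign}(x_j)g]=\sqrt{\frac2\pi}\,\beta_j\,E\operatorname{Im}\{A'(T)e^{-i\ell T/B_1}\}+o(\omega).$$
By Gaussian integration by parts, the expectation on the right equals
$$\frac1{B_2}E\{\kappa\operatorname{Re}q(Z)+Z\operatorname{Im}q(Z)\}
=\frac1{B_2}E\frac{\kappa^2+Z^2}{(\kappa^2+Z^2+\delta^2)^{1/2}}
\ge E\Big(\frac{Z^2}{B_2^2}+\frac{\ell^2}{B_1^2}\Big)^{1/2}-\frac\delta{B_2}.$$
Since $\beta_j\ge1$, $1/B_2\le\omega$ and $\delta$ is arbitrary, Lemma 1(b) gives the lower bound.

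*Part (a).* Put $\omega_k=s^{-1/2}+k/s$. Part (b) holds along every sequence with $\omega_k\to0$, and the last term in (5) is at most $s^{-1/2}$. So there is $\delta_0\in(0,1)$ such that (a) holds whenever $\omega_k\le\delta_0$.

If $\omega_k>\delta_0$, the upper bound is trivial. For the lower bound, suppose first that $s\ge16/\delta_0^2$. Then some $k'\le k$ has $\omega_{k'}\in[\delta_0/2,\delta_0]$, and $\varepsilon_k^*\ge\varepsilon_{k'}^*$. For smaller $s$, use Theorem 1 and $r_{\min}\ge1/(\Lambda\sqrt{s+1})$. ∎

**Proof of Theorem 3(b)** Apply Lemma 3 to all $d=s$ active covariates, with $\ell=k-\lceil5\log^2s\rceil\sim k$. Expectations without a subscript are under $P_\theta$. Put $A=e^{i\ell y/B_1}$, $\chi=EA>0$ and $v^2=1-\chi^2$. Then
$$v^2\sim1-\exp(-k^2B_2^2/B_1^2),$$
so $v$ is of order $\min(1,k/\sqrt s)$. Since $y$ is normal, $E|A-\chi|^4\le Cv^4$.

Let $z(y)=E[\Phi\mid y]$. Lemma 3 and (A2) give $E|z-A|=o(v)$. Hence, for some $\delta=o(v)$, the event $\mathcal E=\{|z-A|\le\delta\}$ has probability tending to one.

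Let $Q=(1-\varepsilon)P_\theta+\varepsilon H$ satisfy (7), with $\varepsilon<1$. Then $E_Q[\Phi\mid y]$ is a constant $m$ with $|m|\le1$. Let $a(y)$ be the density, relative to the law of $y$ under $P_\theta$, of the absolutely continuous part of the $y$-marginal of $\varepsilon H/(1-\varepsilon)$. Then $Ea\le\varepsilon/(1-\varepsilon)$. Because $|\Phi|\le1$,
$$|(1+a)m-z|\le a\qquad P_\theta\text{-almost surely}.$$
On $\mathcal E$ we thus have $|(1+a)m-A|\le a+\delta$. Square this inequality and use the identity
$$|(1+a)m-A|^2=(1+a)|m-A|^2+a^2-a(1+a)(1-|m|^2).$$
It follows that, on $\mathcal E$,
$$|m-A|^2\le a(1-|m|^2+2\delta)+\delta^2.\tag{16}$$

Put $V=E|m-A|^2=|m-\chi|^2+v^2$. Since $E|m-A|^4\le CV^2$, the left side of (16) has integral $(1-o(1))V$ over $\mathcal E$. Also
$$V-v(1-|m|^2)\ge\big(\sqrt{1+v}\,|m|-\sqrt{1-v}\big)^2\ge0,$$
while $\delta=o(V/v)$ and $\delta^2=o(V)$. Integrating (16) over $\mathcal E$ therefore gives
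$$(1-o(1))V\le(1+o(1))\,\frac Vv\,Ea.$$
Hence $\varepsilon/(1-\varepsilon)\ge(1-o(1))v$. ∎
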